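# On the Exactness of Variation Bounding Realizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the observability operator of a discrete-time system is $k$-variation bounding and the input vector has at most $k$ sign changes, then so has the impulse response. We ask how far this bound can be lowered by the choice of realization. We show that whenever some realization gives a finite bound, another one gives the exact number, and we characterize the sign-changing impulse responses for which this happens. For a minimal realization that satisfies the strict version of both hypotheses, a change of coordinates already attains the strict variation of the impulse response. This covers all systems with positive real poles. In general, many additional states are needed: unboundedly many at order three and, for suitable systems, almost as many as the time of the last sign change. We also give a formula in the eigenvalues for the orders of variation bounding that an observable pair can reach by a change of coordinates. Our main tool is a result on Chebyshev subspaces through a prescribed vector.

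## 1 Introduction

Consider a real linear time-invariant system $(A,b,c)$,
$$x(t+1)=Ax(t)+bu(t),\qquad y(t)=cx(t),$$
with scalar input and output. We index its impulse response as $g(t)=cA^tb$, $t\ge 0$. The sign changes of $g$ mark the local extrema of the step response, and upper bounds on their number are scarce [4, 6].

Total positivity has recently supplied such bounds [6, 8, 9]. A matrix is *$k$-variation bounding* ($\mathrm{VB}_k$) if it maps vectors with at most $k$ sign changes to vectors with at most $k$ sign changes. Let $\mathcal O$ be the observability operator and let $S^-$ count sign changes. Since $g=\mathcal Ob$,
$$\mathcal O\text{ is }\mathrm{VB}_k\ \text{ and }\ S^-(b)\le k\quad\Longrightarrow\quad S^-(g)\le k. \tag{1}$$
Grussler, Burghi and Sojoudi [6] verified the hypothesis on $\mathcal O$ by means of a $k$-positive state matrix. Grussler, Roth and Tong [8] removed this requirement, reduced the verification to external positivity tests, and stated a necessary condition on the eigenvalues of $A$. Tests for Hankel operators are given in [7].

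The left side of (1) depends on the realization, whereas $S^-(g)$ does not. The tests in [8] take the realization as given. Our aim is to determine the best bound that (1) yields when the realization may be chosen. We obtain four results.

1. Suppose that the realization is minimal and that both hypotheses of (1) hold in their strict form. Then a change of coordinates lowers the bound to the strict variation of $g$, which equals $S^-(g)$ if $g$ has no zeros. This applies to every system with positive real poles.
2. For an observable pair, variation bounding of a given order can be reached by a change of coordinates if and only if variation diminishment of that order can. We give the exact spectral condition. It completes, and in one point corrects, the necessary condition in [8].
3. If any number of states is allowed, the best bound is either exact or does not exist. For a sign-changing $g$, its dominant term decides which case occurs.
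4. The number of states needed for any finite bound cannot be bounded in terms of the system order and $S^-(g)$.

The first and last results rest on a property of Chebyshev spaces that appears to be new: an element with $s$ sign changes of a weak Chebyshev space lies in a weak Chebyshev subspace of dimension $s+1$. Without a prescribed element, the existence of such subspaces is classical (see [15] and [2, Lemma 3.4]). The case where the ambient space is all of $\mathbb R^N$ is elementary and appears in [11, Section 4].

Section 2 collects preliminaries, and Section 3 states the results. They are discussed in Section 4 and illustrated in Section 5, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

We write $(k:l)=\{k,\dots,l\}$. Sequences are real and indexed by $t\ge0$, and $q$ is the shift, $(qu)(t)=u(t+1)$. Matrices may have infinitely many rows. The submatrix of $X$ with rows $\alpha$ is $X_\alpha$, and $\|X_\alpha\|$ is the sum of the absolute values of its $|\alpha|$-minors. The symbol $\lesssim$ hides a positive constant that does not depend on the rows considered. Eigenvalues are counted with algebraic multiplicity. The *order* of $g$ is the dimension of a minimal realization, and the *poles* of $g$ are the eigenvalues of that realization.

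### 2.2 Variation bounding maps

The *variation* $S^-(u)$ is the number of sign changes of $u$ after deleting zeros. The *strict variation* $S^+(u)$ is the largest number obtainable by assigning signs to the zeros. The function $S^-$ is lower semicontinuous under entrywise limits, and $S^+$ is upper semicontinuous on $\mathbb R^N$.

A matrix $X$ is *strictly $k$-variation bounding* ($\mathrm{SVB}_k$) if $S^+(Xu)\le k$ for all $u\neq0$ with $S^-(u)\le k$.

**Definition 1.** A $d$-dimensional space $U$ of vectors or sequences is *weak Chebyshev* if $S^-\le d-1$ on $U$. It is *Chebyshev* if $S^+\le d-1$ on $U\setminus\{0\}$.

Every $d$-dimensional space contains an element with $S^-\geq d-1$, since some $d$ entries can be prescribed freely. We also use the following observation:

$$\text{each } u\in\mathbb R^N \text{ with } S^-(u)\le k<N \text{ lies in a weak Chebyshev space of dimension } k+1. \tag{2}$$

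To see this, cut $u$ into $k+1$ consecutive blocks without sign changes. Replace any zero block by a unit vector supported in that block, and take the span of the blocks.

### 2.3 Total Positivity Theory

We follow the terminology of [8]. A matrix is *(strictly) $k$-sign consistent* if its $k$-minors share a weak (strict) sign. It is *(strictly) $k$-positive* if all minors of order at most $k$ are nonnegative (positive). It is *(strictly) totally positive* if this holds for all orders. Besides the Cauchy–Binet formula, we need the following known facts.

**Proposition 1.**

1. A $d$-dimensional space is weak Chebyshev (Chebyshev) if and only if a basis matrix is $d$-sign consistent (strictly so) [5], [11, Theorem 1.1].
2. A matrix with at least $k$ columns and more than $k$ rows is $\mathrm{SVB}_{k-1}$ if and only if it is strictly $k$-sign consistent [8, Proposition 9].
3. Let $X$ have at least as many rows as columns. If $X$ is $k$-positive, it is $\mathrm{VB}_j$ for all $j<k$ [9]. If $X$ is strictly totally positive, then $S^+(Xu)\le S^-(u)$ for $u\ne0$ [13].
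4. (Fekete) A matrix whose consecutive minors of order at most $k$ are positive is strictly $k$-positive [13].
5. There are strictly totally positive matrices arbitrarily close to the identity. Every invertible totally positive matrix is a product of positive diagonal matrices and *elementary* matrices, which add to one entry a positive multiple of an adjacent entry (Whitney, Loewner; see [13]).
6. Every Chebyshev subspace of $\mathbb R^N$ is spanned by the leading columns of a strictly totally positive $N\times N$ matrix (Rietsch; see [2, Theorem 1.1]).

In particular, the Chebyshev subspaces of $\mathbb R^N$ of a given dimension form an open set, whose closure consists of the weak Chebyshev subspaces.

### 2.4 Observability operators

The operator $\mathcal O=\mathcal O(A,c)$ is the matrix with rows $cA^t$, $t\geq0$. Its range $V$ is shift invariant, because $q\mathcal O=\mathcal OA$. Conversely, every basis matrix of a finite-dimensional shift invariant space is the observability operator of an observable pair. A change of coordinates replaces $(\mathcal O,b)$ by $(\mathcal OT,T^{-1}b)$.

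**Definition 2.** A realization of $g$ is a *certificate of level $k$* if $\mathcal O$ is $\mathrm{VB}_k$ and $S^-(b)\le k$. It is *exact* if $k=S^-(g)$.

## 3 Main Results

### 3.1 Chebyshev subspaces through a given vector

A real polynomial with $s$ sign changes is a nonnegative polynomial $w$ times a polynomial of degree $s$. It therefore lies in the weak Chebyshev space spanned by $w,tw,\dots,t^sw$. General spaces have no such factorization, but the conclusion remains true.

**Theorem 1.** *Let $W$ be a weak Chebyshev space of vectors or sequences, and let $0\ne v\in W$.*

1. *There is a weak Chebyshev space $U$ with $v\in U\subset W$ and $\dim U=S^-(v)+1$.*
2. *If $W\subset\mathbb R^N$ is Chebyshev, there is a Chebyshev space $U$ with $v\in U\subset W$ and $\dim U=S^+(v)+1$.*

### 3.2 The minimal case

To turn such a subspace into state coordinates, it must remain Chebyshev under small perturbations, uniformly over the infinite time axis. Establishing this gives our main result.

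**Theorem 2.** *Let $(A,b,c)$ be minimal of dimension $n$, and let $0\le k<n$. Assume that $\mathcal O$ is $\mathrm{SVB}_k$ and $S^+(b)\le k$. Put $s=S^+(g)$. Then there is an invertible $T$ such that $\mathcal OT$ is strictly $(s+1)$-positive and $T^{-1}b$ has no zero entries and exactly $s$ sign changes.*

If all $n$ poles are positive, then $V$ is Chebyshev. Indeed, a nonzero real exponential polynomial with $n$ terms has at most $n-1$ real zeros. The hypotheses of Theorem 2 then hold with $k=n-1$ in any coordinates.

**Corollary 1.** *Every nonzero impulse response whose poles are real and positive has a minimal realization in which $\mathcal O$ is strictly $(S^+(g)+1)$-positive and $S^-(b)=S^+(g)$. If $g$ has no zeros, this certificate is exact.*

Next, we determine which orders can be reached by a change of coordinates. If all eigenvalues of $A\in\mathbb R^{n\times n}$ lie in $[0,\infty)$, set $\kappa(A)=n$. Otherwise, let $\rho$ be the largest modulus of an eigenvalue outside $[0,\infty)$, and let

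- $a$ be the number of eigenvalues in $(\rho,\infty)$,
- $m\geq0$ be the multiplicity of $\rho$ as an eigenvalue,
- $p\ge1$ be the largest multiplicity of an eigenvalue $\lambda\ne\rho$ with $|\lambda|=\rho$.

In this case we set
$$\kappa(A)=a+\max\Big\{0,\ \Big\lfloor\frac{m-p}{2}\Big\rfloor+1\Big\}.$$

**Theorem 3.** *Let $(A,c)$ be observable of dimension $n$, and let $k\in(1:n)$. The following are equivalent:*

1. *$\mathcal OT$ is $\mathrm{VB}_{k-1}$ for some invertible $T$.*
2. *$\mathcal OT$ is $k$-positive for some invertible $T$.*
3. *$k\le\kappa(A)$.*

*If these hold and $A$ has at least $k$ nonzero eigenvalues, then $\mathcal OT$ can be made strictly $k$-positive.*

### 3.3 The non-minimal case

We call $g$ *regular* if there are $\rho>0$ and an integer $d\ge0$ such that $g(t)/(t^d\rho^t)$ eventually stays in a compact interval not containing zero. This holds, for example, if a positive pole is strictly larger in modulus than all other poles.

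**Theorem 4.** *Let $g$ have order $n$ and not be eventually zero.*

1. *If $g$ has a certificate of some level $k\ge1$, then $g$ is regular.*
2. *Let $g$ be regular and of constant strict sign for $t\ge\tau$, and let $k\geq1$. Then $g$ has*
   - *an observable realization with at most $n+\tau+k+S^+(g)$ states, strictly $k$-positive $\mathcal O$ and $S^-(b)=S^+(g)$;*
   - *an observable realization with at most $n+\tau+k$ states, $k$-positive $\mathcal O$ and $S^-(b)=S^-(g)$.*

For nonzero $g$, a certificate of level zero is exact. If $g$ is eventually zero, a shift register is an exact certificate. Theorem 4 thus gives the following.

**Corollary 2.** *A nonzero impulse response that has a certificate has an exact one. If it changes sign and is not eventually zero, it has a certificate if and only if it is regular.*

The realizations in Theorem 4 spend one state on each step of the transient. Our last result shows that this is nearly optimal in the worst case, even if one accepts an arbitrarily poor bound.

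**Theorem 5.** *Let $\tau\ge2$ be an integer. Both impulse responses below are regular, negative for $t\le\tau$ and positive for $t>\tau$.*

1. *Every certificate, of any level, of the third-order impulse response*
$$g(t)=2(t-\tau)-1-2(-1)^{t-\tau}$$
*has at least $\frac1{18}\log(\tau/2)$ states.*
2. *There is an impulse response of order $n=O(\log^3\tau)$, with a simple and strictly dominant pole, all of whose certificates have at least $\tau/(18n)$ states.*

In the second case, Theorem 4 gives an exact certificate with at most $\tau+n+3$ states.

## 4 Discussion

**I. Bounding and diminishing.** In fixed coordinates, variation bounding is weaker than $k$-positivity [8, Example 2]. By Theorem 3, the difference disappears once coordinates may be changed. Under the hypotheses of Theorem 2, this remains true when $b$ is taken into account. The operator produced there is strictly $(s+1)$-positive, so it falls within the strict tests of [8].

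**II. Eigenvalues.** It is stated in [8, Corollary 2] that strict $k$-sign consistency of $\mathcal O$ forces the $k$ dominant eigenvalues to be positive and simple. Simplicity is not necessary. The Jordan block of size two with eigenvalue $1$ and $c=(1\ \,0)$ gives the rows $(1\ \,t)$, whose $2$-minors are all positive. Theorem 3 shows how multiplicities enter: on the circle of radius $\rho$, each order beyond the first costs two further copies of the eigenvalue $\rho$.

**III. Dimension.** Theorem 5 parallels the third-order systems of [1], whose positive realizations need arbitrarily many states. In our setting, no sign condition is imposed on $A$. Multiplying $A$ by a positive number preserves certificates, so both families can be made asymptotically stable.

**IV. Scope.** These are existence results. The constructions use the sign pattern of $g$, and they do not give a procedure for computing $S^-(g)$.

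## 5 Illustrative Examples

### 5.1 Example 1: Lowering the bound

Let $w(t)=(t-5)^2+1$ and $g(t)=(2t-1)w(t)$. The Jordan realization has the totally positive operator with columns $\binom ti$, $i\in(0:3)$, and $b=(-26,43,-30,12)^{\mathsf T}$. It gives the bound $3$. Now use the basis
$$w,\qquad (t+1)w,\qquad (t+\tfrac12)w+\varepsilon,\qquad (t+\tfrac14)w+\varepsilon t,\qquad\varepsilon=10^{-3}.$$
All entries are positive. After dividing row $t$ by $w(t)$, the consecutive $2$-minors of the three adjacent column pairs are at least $1$, $\frac12-7\varepsilon$ and $\frac14-40\varepsilon$. The new operator is therefore strictly $2$-positive. The new input vector is $(-3,2,0,0)^{\mathsf T}$, which gives the exact bound $1$.

### 5.2 Example 2: Eigenvalues of equal modulus

The system in [8, Example 3] has the eigenvalues $1,1,1,e^{\pm i\pi/\sqrt2}$ and a $\mathrm{VB}_1$ observability operator. Here $a=0$, $m=3$ and $p=1$, so $\kappa(A)=2$. Hence no coordinates make the operator $\mathrm{VB}_2$. With only two copies of the eigenvalue $1$, no coordinates would make it $\mathrm{VB}_1$.

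### 5.3 Example 3: No certificate

Let $g(0)=-1$ and $g(t)=1+\cos t$ for $t\ge1$. This fourth-order impulse response has one sign change and no zeros. It is not regular, so no realization gives any bound through (1).

## 6 Conclusion

We have shown that the bound (1), optimized over all realizations, is exact whenever it exists. For minimal realizations under strict hypotheses, the strict variation is attained without additional states. For other systems, nearly one state per transient step can be necessary. For the third-order family in Theorem 5, the required dimension lies between the orders $\log\tau$ and $\tau$, and we leave its true growth open. We also do not know whether $S^+(b)$ can be replaced by $S^-(b)$ in Theorem 2.

## Appendix

### A Proof of Theorem 1

**Step 1: Generic vectors in a Chebyshev space.** Let $W\subset\mathbb R^N$ be Chebyshev. By Proposition 1, $W=E_r\cdots E_1W_0$, where $W_0$ is a coordinate subspace and each $E_l$ is positive diagonal or elementary. Put $W_l=E_l\cdots E_1W_0$, and let $v_l\in W_l$ be the vector corresponding to $v$. Call $v$ *generic* if, for each $l$, every entry that vanishes in $v_l$ vanishes on all of $W_l$. Generic vectors are dense in $W$.

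For generic $v$, we prove Item 1 for $(W_l,v_l)$ by induction on $l$. For $l=0$, cut $v_0$ at its sign changes and take the span of the blocks.

For the induction step, write $z=v_{l-1}$ and $E=E_l$, and let $U\ni z$ be the space already constructed. If $S^-(Ez)=S^-(z)$, then $EU$ has the required properties.

Otherwise $S^-(Ez)<S^-(z)$. Then $E$ is elementary and changes a single entry $z_i$. We have $z_i\ne0$, since changing a zero cannot lower $S^-$. Let $I$ consist of $i$ and the nearest nonzero position of $z$ on each side of $i$, where such a position exists. The entry that $E$ adds to $z_i$ is nonzero, so its position is in $I$. Since the variation drops, $z_I$ alternates in sign and $(Ez)_I$ has no sign change. The drop is therefore $\delta=|I|-1$. Define
$$U'=\{u\in U:\ u_I\text{ is a multiple of }z_I\}.$$
Then $z\in U'$ and $\dim U'\ge\dim U-\delta=S^-(Ez)+1$.

By genericity, each $u\in U'$ vanishes wherever $z$ does. If $u_I\ne0$, then $E$ removes exactly $\delta$ sign changes from $u$, and so
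$$S^-(Eu)=S^-(u)-\delta\le \dim U-1-\delta= S^-(Ez).$$
Such $u$ are dense in $U'$, so the bound holds on all of $EU'$. It forces $\dim EU'\le S^-(Ez)+1$. Hence $EU'$ is weak Chebyshev of the required dimension.

**Step 2: Item 1.** Let $W\subset\mathbb R^N$ be weak Chebyshev, and let $G_l\to I$ be strictly totally positive. Then $G_lW$ is Chebyshev and $S^+(G_lv)\le S^-(v)$. Choose generic $z_l\in G_lW$ so close to $G_lv$ that $z_l\to v$ and $S^+(z_l)\le S^-(v)$. Then $S^-(z_l)=S^-(v)$ for large $l$. Step 1 gives spaces through the $z_l$, and any limit point of these in the Grassmannian has the required properties.

For sequences, restriction to $(0:\tau)$ is injective on $W$ and preserves $S^-(v)$ once $\tau$ is large. Apply the finite case and take a limit point, as $\tau\to\infty$, in the Grassmannian of $W$.

**Step 3: Item 2.** Choose a strictly totally positive $G$ so close to $I$ that $G^{-1}W$ is Chebyshev and $S^+(G^{-1}v)\le S^+(v)$. Since also $S^+(v)\le S^-(G^{-1}v)$, we have $S^-(G^{-1}v)=S^+(v)$. Apply Item 1 to $G^{-1}v\in G^{-1}W$. The image under $G$ of the resulting space is Chebyshev. ∎

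### B Proof of Theorem 2

The idea is to replace the infinite tail of $g$ by finitely many positive numbers and then apply Theorem 1. The generalized differences used for this are classical [10]. They play the role of a control polygon in curve design [3].

Put $K=k+1$. Since $S^+(g)\le k$, we may assume that $g$ is eventually positive, replacing $b$ by $-b$ if necessary. We use a consequence of the Cauchy–Binet formula twice:

$(\ast)$ If $B$ has $j$ columns and positive $j$-minors, and $P$ is totally positive with any $j$ rows independent, then $PB$ has positive $j$-minors.

Note that an $(r+1)\times r$ bidiagonal matrix with positive entries on both diagonals is totally positive and has positive $r$-minors.

**Step 1: A dominating Chebyshev space through $g$.** For a strictly totally positive $G$ close to $I$, we have $S^-(G^{-1}b)\le k$. Apply (2) and map back by $G$. This gives a Chebyshev subspace of $\mathbb R^n$ of dimension $K$ containing $b$. Let $Z$ be a basis matrix of it, put $X=\mathcal OZ$, and let $U$ be the range of $X$. Both $\mathcal O$ and $Z$ are strictly $K$-sign consistent. Hence $U$ is Chebyshev, $g\in U$, and
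$$0<\|\mathcal O_\alpha\|\lesssim\|X_\alpha\| \tag{3}$$
for $|\alpha|=K$.

The same estimate holds for $|\alpha|=j<K$. Let $\gamma$ run through the $(K-j)$-subsets of $(0:n-1)$. The first $n$ rows of $\mathcal O$ form a basis. Hence the linear map that sends a $j$-vector to its exterior products with the rows $\gamma$, for all $\gamma$, is injective. Together with Laplace expansion, this gives
$$\|\mathcal O_\alpha\|\lesssim\sum_{\gamma\cap\alpha=\emptyset}\|\mathcal O_{\gamma\cup\alpha}\|\lesssim\sum_{\gamma\cap\alpha=\emptyset}|\det X_{\gamma\cup\alpha}|\lesssim\|X_\alpha\|.$$

**Step 2: A basis ordered by growth.** For small $\varepsilon>0$, the range $\tilde U$ of $\mathcal O(I+\varepsilon A)^{-n}Z$ is also Chebyshev. Its nonzero elements are eventually of one strict sign, so the quotient of any two has a limit in $[-\infty,\infty]$. Elimination therefore gives an eventually positive basis $\tilde u_1,\dots,\tilde u_K$ with $\tilde u_i=o(\tilde u_{i+1})$.

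The span of $\tilde u_1,\dots,\tilde u_j$ is weak Chebyshev. Indeed, suppose that an element had $j$ sign changes. Adding suitable small multiples of $\tilde u_{j+1},\dots,\tilde u_K$ in turn would create one more sign change each time, giving $K$ in total. The $j$-minors of $(\tilde u_1,\dots,\tilde u_j)$ thus share a sign. They are nonnegative, because they are positive for rapidly increasing row indices.

Put $u_i=(1+\varepsilon q)^n\tilde u_i$. This is an eventually positive basis of $U$ with $u_i=o(u_{i+1})$. Write
$$C(f_1,\dots,f_j)(t)=\det\big(f_i(t+l-1)\big)_{l,i=1}^j,\qquad C_j=C(u_1,\dots,u_j),\qquad C_0=1.$$
On $n+j$ consecutive rows, the filter $(1+\varepsilon q)^n$ acts as the transpose of a product of bidiagonal matrices. By $(\ast)$, $C_j(t)$ is a combination, with positive coefficients, of all $j$-minors of $(\tilde u_1,\dots,\tilde u_j)$ in the rows $(t:t+n+j-1)$. These minors do not all vanish, since an element of $V$ with $n$ consecutive zeros is eventually zero. Hence $C_j(t)>0$ for all $t\geq0$ and $j\le K$.

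**Step 3: A finite factorization.** For $u\in U$, define
$$x_j(t)=\frac{C(u_1,\dots,u_{j-1},u)(t)}{C_j(t)},\qquad j\in(1:K).$$
Then $u=u_1x_1$, and $x_K$ is the coefficient of $u_K$ in $u$. For $j<K$, the Desnanot–Jacobi identity gives
$$x_j(t+1)=x_j(t)+\frac{C_{j-1}(t+1)\,C_{j+1}(t)}{C_j(t)\,C_j(t+1)}\,x_{j+1}(t). \tag{4}$$
Thus $(u(t),x(t+1))=B(t)x(t)$, where $B(t)$ is a $(K+1)\times K$ bidiagonal matrix with positive entries on both diagonals. The vector $x(0)$ determines $u$. We choose the basis $Z$ so that $u=Xx(0)$, which changes only the constant in (3).

Let $Y_\tau$ be the matrix of the map
$$x(0)\mapsto\big(u(0),\dots,u(\tau-1),x(\tau)\big).$$
Then $Y_0=I$ and $Y_\tau=\operatorname{diag}(1,Y')B(0)$, where $Y'$ is the analogous matrix for $\tau-1$ steps from time $1$. By induction and $(\ast)$, $Y_\tau$ is totally positive with positive $K$-minors. In the same way, the map from $x(\tau)$ to $(u(t))_{t\ge\tau}$ is totally positive. Hence
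$$X=L_\tau Y_\tau\quad\text{with $L_\tau$ totally positive.} \tag{5}$$

**Step 4: For $u=g$, the vector $x(\tau)$ is eventually positive.** By minimality, $u_K$ is a combination of $g,qg,\dots,q^{n-1}g$. If $g=o(u_K)$, then $u_K(t)=o(\max_{0\le i<n}u_K(t+i))$. This would force superexponential growth along a subsequence, which is impossible in $V$. So $g$ belongs to the set $\mathcal P$ of elements of $U$ with positive $u_K$-coefficient.

For $u\in\mathcal P$, downward induction in (4) shows that each $x_j$ is eventually of one strict sign. We show by upward induction that this sign is positive for all $u\in\mathcal P$. This is clear for $x_1=u/u_1$. Suppose that it holds for some $j<K$. Apply it to $u-Mu_j\in\mathcal P$, whose $j$-th coordinate is $x_j-M$. Since $M$ is arbitrary, $x_j(t)\to\infty$. By (4), $x_{j+1}$ cannot be eventually negative, which completes the induction.

**Step 5: Reduction to $s+1$ columns.** By Step 4, we can fix $\tau$ so that
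$$y=(g(0),\dots,g(\tau-1),x(\tau))\quad\text{satisfies}\quad S^+(y)=s.$$
The range of $Y_\tau$ is Chebyshev and contains $y$. By Theorem 1 and Proposition 1(6), there are a $K\times(s+1)$ matrix $D$ and a vector $\beta$ such that $Y_\tau D$ is strictly totally positive and $y=Y_\tau D\beta$. Since $s=S^+(y)\le S^-(\beta)$, the $s+1$ entries of $\beta$ alternate strictly. Moreover, $g=XD\beta$, so $b=ZD\beta$.

For row and column sets with $|\alpha|=|J|\le s+1$, equations (3) and (5) give
$$\|\mathcal O_\alpha\|\lesssim\|X_\alpha\|\lesssim\|(L_\tau)_\alpha\|\lesssim\det(XD)_{\alpha,J}. \tag{6}$$

**Step 6: Completion to coordinates.** Let $M$ be the $(s+1)\times n$ matrix obtained from $I_{s+1}$ by repeating its last column. Put
$$b_0=\Big(\beta_1,\dots,\beta_s,\frac{\beta_{s+1}}{n-s},\dots,\frac{\beta_{s+1}}{n-s}\Big)^{\mathsf T},$$
so that $Mb_0=\beta$. Choose a strictly totally positive $G$ so close to $I$ that $b'=G^{-1}b_0$ has the same signs as $b_0$. The matrix $MG$ is strictly totally positive, because $M$ is totally positive of full row rank. Hence $T_0=ZDMG$ satisfies $T_0b'=b$, and (6) gives
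$$\|\mathcal O_\alpha\|\lesssim\det(\mathcal OT_0)_{\alpha,J},\qquad |\alpha|=|J|\le s+1.$$
Take any invertible $T_1$ with $T_1b'=b$, and set $T=(1-\eta)T_0+\eta T_1$. Then $Tb'=b$, and $T$ is invertible for all small $\eta>0$. Passing from $T_0$ to $T$ changes the above minors by $O(\eta)\|\mathcal O_\alpha\|$, uniformly in $\alpha$. They therefore remain positive for small $\eta$. ∎

### C Proof of Theorem 3

The implication 2 ⇒ 1 is Proposition 1(3).

**3 ⇒ 2.** Let $V_+\subset V$ be the part belonging to the positive eigenvalues. It is Chebyshev and has a totally positive basis matrix $F$. To obtain $F$, take an upper bidiagonal state matrix with these eigenvalues and ones above the diagonal, and observe the first state. The observability operator then factors into nonnegative bidiagonal matrices, as in Step 3 of Appendix B.

If all eigenvalues are nonnegative, $\operatorname{diag}(I,F)$ is a totally positive basis matrix of $V$, where the size of $I$ is the multiplicity of $0$. In all other cases, $k\le\kappa(A)$ implies $k\le\dim V_+$. It remains to prove strict $k$-positivity when $k\le\min\{\kappa(A),\dim V_+\}$. We claim that
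$$\|\mathcal O_\alpha\|\lesssim\|F_\alpha\|\qquad\text{for }\alpha=(t:t+j-1),\ j\le k. \tag{7}$$

Since $\|F_\alpha\|>0$, only large $t$ matter. A change of basis affects only the constant, so we may use the complex modes $t^d\lambda^t$ with $\lambda\neq0$. For distinct modes,
$$C(t^{d_1}\lambda_1^t,\dots,t^{d_j}\lambda_j^t)=(\lambda_1\cdots\lambda_j)^t\prod_i(t+\partial_{y_i})^{d_i}\,\Delta(\lambda_1e^{y_1},\dots,\lambda_je^{y_j})\Big|_{y=0},$$
where $\Delta$ is the Vandermonde determinant. The lowest-order term of $\Delta$ in $y$ is a nonzero multiple of $\prod(y_{i'}-y_i)$, taken over $i<i'$ with $\lambda_i=\lambda_{i'}$. If $\lambda$ occurs $j_\lambda$ times, the polynomial factor in $t$ therefore has degree exactly $\sum_id_i-\sum_\lambda\binom{j_\lambda}2$. Its leading coefficient is a nonzero multiple of $\prod(d_{i'}-d_i)$ over the same pairs.

Assign to a nonzero eigenvalue $\lambda$ of multiplicity $m_\lambda$ the *rates*
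$$|\lambda|^t\,t^{m_\lambda+1-2i},\qquad i\in(1:m_\lambda).$$
By the degree formula, $\|\mathcal O_\alpha\|$ has the order of the product of the $j$ largest rates. The same holds for $\|F_\alpha\|$, using only positive eigenvalues. If there are eigenvalues outside $[0,\infty)$, their largest rate is $\rho^tt^{p-1}$, and exactly $\kappa(A)$ rates of positive eigenvalues are at least as large. This proves (7).

Complete $F$ to a basis matrix $(F,H)$ of $V$, and let $G$ be a strictly totally positive $n\times n$ matrix. A minor of $(F,\eta H)G$ in the rows $\alpha$ is at least $\delta\|F_\alpha\|-O(\eta)\|\mathcal O_\alpha\|$, with $\delta>0$ fixed. For small $\eta>0$, (7) and Fekete's criterion show that this basis matrix is strictly $k$-positive.

**1 ⇒ 3.** Suppose that $k>\kappa(A)$, and scale $A$ so that $\rho=1$. Put $j=\kappa(A)-a+1$. Then
$$1\le j\le k-a,\qquad j-1\le m,\qquad m-2j+1\le p-2. \tag{8}$$
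By Item 1, there is a nonempty open set of $k$-dimensional subspaces of $V$ on which $S^-\le k-1$. The part $V'\subset V$ belonging to the eigenvalues with $|\lambda|\le1$ has codimension $a$. So there is also a nonempty open set of $j$-dimensional subspaces $U\subset V'$ on which $S^-\le k-1$.

Each $u\in V'$ has the form
$$u(t)=P_u(t)+t^{p-1}\Omega_u(t)+o(t^{p-1}).$$
Here $P_u$ is the polynomial of degree less than $m$ belonging to the eigenvalue $1$. The sequence $\Omega_u$ is a combination of the $\omega^t$, for eigenvalues $\omega\ne1$ of modulus one.

We can choose $U$ so that its elements with $\deg P_u\le m-j$ form a line, on which $\Omega_u\ne0$ for $u\neq0$. Indeed, the degree condition consists of $j-1$ independent linear equations, so it generically defines a line. If necessary, add a small multiple of $\operatorname{Re}(t^{p-1}\omega^t)$ to a generator of this line, where $\omega$ has multiplicity $p$.

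Choose $t_l\to\infty$ with $\omega^{t_l}\to1$ for all the above $\omega$. Choose unit vectors $u_l\in U$ such that $P_{u_l}$ has a zero of order at least $j-1$ at $t_l$, that is,
$$P_{u_l}(t)=(1-t/t_l)^{j-1}Q_l(t),\qquad\deg Q_l\le m-j.$$
Multiplying by the power series of $(1-t/t_l)^{1-j}$ shows that the coefficients of $Q_l$ are bounded. Along a subsequence, $u_l\to u\neq0$ with $\deg P_u\le m-j$, so $\Omega_u\ne0$.

For fixed $i$, (8) gives $P_{u_l}(t_l+i)=O(t_l^{m-2j+1})=o(t_l^{p-1})$. Hence
$$u_l(t_l+i)/t_l^{p-1}\to\Omega_u(i).$$
The sequence $\Omega_u$ is nonzero, almost periodic and of mean zero, so it changes sign infinitely often. Thus $S^-(u_l)\to\infty$, a contradiction. ∎

### D Proof of Theorem 4

**Item 1.** Fix a certificate of level $k\geq1$. Let $\xi$ be the tuple of the numbers $\lambda/|\lambda|$, for the nonzero eigenvalues $\lambda$ of $A$. The closure $\Gamma$ of the powers of $\xi$ is a compact group. Every forward or backward half-orbit of multiplication by $\xi$ is dense in $\Gamma$.

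Each $f\in V$ that is not eventually zero can be written as
$$f(t)=t^d\rho^t\big(F(\xi^t)+o(1)\big),$$
with $F$ real, continuous and not identically zero on $\Gamma$. If $S^-(f)<\infty$, then $F$ does not change sign. In that case, $f$ is regular if and only if $F$ has no zero.

**Lemma 1.** *Let $f,h\in V$ not be eventually zero, and let $S^-$ be bounded on their span. If $f$ is regular, so is $h$.*

*Proof.* After multiplying $h$ by a nonzero constant,
$$h(t)/f(t)=t^e\mu^t\big(R(\xi^t)+o(1)\big),$$
where $e\in\mathbb Z$, $\mu>0$, and $R\geq0$ is continuous with maximum $2$. Suppose that $R$ has a zero. Choose $\sigma\in\{1,-1\}$ with $\mu^\sigma\ge1$.

For each $J$, consider the points $\zeta\in\Gamma$ with $\mu^{\sigma j}R(\zeta\xi^{\sigma j})<1$ for some $j>J$. They form an open set, which is dense because it contains a half-orbit of the zero. The same holds with $>1$, using a maximizer of $R$. By Baire's theorem, there is a $\zeta$ for which $\mu^{\sigma j}R(\zeta\xi^{\sigma j})-1$ changes sign infinitely often in $j$.

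Choose $t_l\to\infty$ with $\xi^{t_l}\to\zeta$. Evaluating at $t_l+\sigma j$ shows that $S^-(h-t_l^e\mu^{t_l}f)\to\infty$, a contradiction. ∎

Call a vector $u$ *active* if $S^-(u)\le k$ and $\mathcal Ou$ is not eventually zero. Suppose that an active $u$ has at least two nonzero entries. Cut it into a nonzero initial part and a nonzero final part, placing the cut at a sign change if there is one. Since $k\ge1$, we have $S^-\le k$ on the span of the two parts. At least one part is active. By Lemma 1, its output is regular if and only if $\mathcal Ou$ is.

Repeating this leads to an active unit vector. Any two unit vectors span a space with $S^-\le1$. Hence the outputs of the active vectors are either all regular or all irregular. As $b$ is active, it suffices to find one active vector with regular output.

Write $cA^t=t^d\rho^t(\Phi(\xi^t)+o(1))$ with $\Phi\not\equiv0$. Then $\Phi(\zeta)A=\rho\,\Phi(\zeta\xi)$. A zero of $\Phi$ would propagate along a dense half-orbit, so $\Phi$ has none. Choose $u>0$ with $\Phi u\not\equiv0$. If $\Phi(\zeta)u=0$ for some $\zeta$, then $\Phi u'$ would take both signs for a nearby $u'>0$. This would contradict $S^-(\mathcal Ou')\le k$. So $\mathcal Ou$ is regular.

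**Item 2.** We may assume that $g(t)>0$ for $t\ge\tau$. Put $s=S^+(g)$ and $R=2\,k!$.

There are real numbers $\tau_1,\dots,\tau_s$ such that $\prod_i(t-\tau_i)$ has the sign of $g(t)$ for all integers $t\ge0$. Place one at each zero of $g$. Between successive nonzero values of $g$, add one at a half-integer if their signs require it. This uses exactly $S^+(g)$ roots. Hence
$$g(t)=w(t)\prod_{i=1}^s(R^t-R^{\tau_i})=w(t)\sum_{i=0}^s(-1)^{s-i}\pi_iR^{it},$$
with $w(t)>0$ and $\pi_i>0$. For $0\le i<s$, define
$$f_i(t)=\begin{cases}w(t)\pi_iR^{it},&t\le\tau,\\ f_i(\tau)(\varepsilon R^i)^{t-\tau},&t>\tau,\end{cases}\qquad\text{and put}\qquad f_s=g-\sum_{i<s}(-1)^{s-i}f_i.$$

By regularity, the ratios $g(t+1)/g(t)$, $t\geq\tau$, lie in a compact subset of $(0,\infty)$. For small $\varepsilon>0$, it follows that $g/2\le f_s\le2g$ for $t>\tau$. The ratios of $f_s$ then lie in a compact subset of $(0,\infty)$ that does not depend on $\varepsilon$. For small $\varepsilon$, we therefore have
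$$\frac{f_{i+1}(t+1)}{f_{i+1}(t)}\ \ge\ R\,\frac{f_i(t+1)}{f_i(t)}\qquad(t\ge0) \tag{9}$$
for all $i<s$.

Let $V_0$ be spanned by the shifts of $g$, the sequences supported in $(0:\tau-1)$, and the sequences $(\varepsilon R^i)^t$, $i<s$. This space is shift invariant and has dimension at most $n+\tau+s$. The columns of $F_0=(f_0,\dots,f_s)$ lie in $V_0$ and are independent by (9). Complete them to a basis matrix $(F_0,H)$ of $V_0$.

Choose $\mu$ larger than all ratios of $f_s$ and so large that all elements of $V_0$ are $O(\mu^t)$. Put $f_{s+i}(t)=(\mu R^i)^t$ for $i\in(1:k)$, and let $F_1=(f_{s+1},\dots,f_{s+k})$. Then (9) holds for all adjacent columns of $(F_0,F_1)$.

Consider a minor of $(F_0,F_1)$ of order at most $k$. By (9), each term of its Leibniz expansion other than the diagonal product is at most $1/R$ times that product. So the minor is at least half its diagonal product. (Sharper criteria of this kind are in [12].)

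Let $G$ be a square strictly totally positive matrix of the appropriate size, and put
$$X=\big(F_0,\ (F_1,\eta H)G\big).$$
Consider a minor of $X$ in the rows $(t:t+j-1)$, $j\le k$, with $r$ columns from the second block. Let $\Pi(t)$ be the product of the values at $t$ of its columns from $F_0$ and of the last $r$ columns of $F_1$. Expand the minor by Cauchy–Binet. The terms without columns of $H$ are positive, and one of them is at least a fixed multiple of $\Pi(t)$. The remaining terms are $O(\eta\,\Pi(t))$. By Fekete's criterion, $X$ is strictly $k$-positive for small $\eta>0$.

The columns of $X$ form a basis of a shift invariant space of dimension at most $n+\tau+s+k$. Moreover, $g=Xb$ with $b=((-1)^s,\dots,-1,1,0,\dots,0)^{\mathsf T}$. This is the first realization.

For the second, apply the construction to the positive sequence $q^\tau g$. This gives a matrix $X$ with at most $n+k$ columns, the first of which is $q^\tau g$. Then take $\operatorname{diag}(I_\tau,X)$, whose range is again shift invariant, and
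$$b=(g(0),\dots,g(\tau-1),1,0,\dots,0)^{\mathsf T}.\qquad ∎$$

### E Proof of Theorem 5

In this proof, sequences are indexed by $j=t-\tau\ge-\tau$, and $\Delta r(j)=r(j+1)-r(j)$. Fix a certificate of level $k$ with $N$ states. In both parts, $g(j)<0$ for $j\le0$ and $g(j)>0$ for $j\ge1$. In both parts, $V$ also contains the periodic component of $g$, which changes sign infinitely often.

**Step 1: Reduction to two dimensions.** Since $S^-$ is unbounded on $V$, we have $N>k$. By (2), $b$ lies in a limit of Chebyshev subspaces $Z_l\subset\mathbb R^N$ of dimension $k+1$. By openness, we may assume that $\mathcal O$ has maximal possible rank on each $Z_l$. It does not map $Z_l$ onto $V$, so it is injective on $Z_l$. A limit point of the spaces $\mathcal OZ_l$ is then a weak Chebyshev subspace of $V$ containing $g$.

By Theorem 1, there is an $f\in V$, independent of $g$, such that
$$f(i)g(j)-f(j)g(i)\ge0\qquad(i<j).$$
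Thus $r=f/g$ is nonincreasing on $j\le0$ and on $j\ge1$, and $r(i)\le r(j)$ for $i\le0<j$. Since $r$ is not constant, $r(0)<r(1)$. After scaling $f$ and adding a multiple of $g$, we have
$$r(0)=-1,\qquad r(1)=1,\qquad|r|\le1,\qquad\sum_j|\Delta r(j)|\le4. \tag{10}$$

**Step 2: A rank bound.** Let $h$ lie in a shift invariant space of dimension $M$, and let $1\le L\le\tau$. The $L\times L$ Toeplitz matrix $(h(i-i'))$ has rank at most $M$. Its eigenvalues are bounded in modulus by $\sum_{|j|<L}|h(j)|$. The standard comparison of trace and rank gives
$$L\,|h(0)|\le M\sum_{|j|<L}|h(j)|. \tag{11}$$

**Step 3: Item 1.** Here $g(j)=2j-1-2(-1)^j$, with values $-1,-3,3,1$ at $j=-1,0,1,2$. For $j>-\tau$, put
$$h(j)=f(j+2)-f(j+1)-f(j)+f(j-1).$$
Then (11) applies with $M=N$, and $|h(0)|\ge4$ by (10). The same filter annihilates $g$, so
$$h(j)=g(j+2)\Delta r(j+1)+\Delta g(j+1)\Delta r(j)-g(j-1)\Delta r(j-1).$$
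Each of the three coefficients is at most $6(|j|+1)$ in modulus. By (10),
$$\sum_{|j|<\tau}\frac{|h(j)|}{|j|+1}\le72.$$
Divide (11) by $L(L+1)$ and sum over $L\in(1:\tau)$. This gives $4\sum_{L=1}^\tau\frac1{L+1}\le72N$, and hence $N\ge\frac1{18}\log(\tau/2)$.

**Step 4: Item 2.** Let $\chi$ be the $4\tau$-periodic sequence that equals $1$ on $(1:2\tau)$ and $-1$ on $(1-2\tau:0)$. Its discrete Fourier expansion has the form
$$\chi(j)=\sum_{l=1}^{4\tau-1}\gamma_l\cos\Big(\frac{\pi lj}{2\tau}+\phi_l\Big),\qquad0\le\gamma_l\le\frac1{\min\{l,4\tau-l\}}.$$
In particular, $\Lambda=\sum_l\gamma_l=O(\log\tau)$.

We sparsify this sum by Maurey's sampling method [14]. Draw $\nu$ indices independently with probabilities $\gamma_l/\Lambda$, and let $\psi$ be $\Lambda$ times the average of the corresponding cosines. By Hoeffding's inequality and a union bound over one period,
$$\Pr\big(\sup_j|\psi(j)-\chi(j)|>\tfrac14\big)\le8\tau\,e^{-\nu/(32\Lambda^2)}.$$
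So there is a choice with $\nu=O(\log^3\tau)$ and $|\psi-\chi|\le\frac14$ everywhere. Define
$$g(j)=\psi(j)+\tfrac14\,2^{\,j-\tau}.$$
Its order is $n\le2\nu+1$, and the pole $2$ is simple and strictly dominant. For $|j|\le\tau$, we have $|g-\chi|\le\frac12$. For $\tau<j\le2\tau$, both terms of $g$ are positive. For $j>2\tau$, the second term is at least $2>\sup|\psi|$. Thus $g$ has the stated signs.

Finally, consider
$$h(j)=f(j+1)g(j)-f(j)g(j+1)=g(j)g(j+1)\Delta r(j).$$
It lies in the span of the products of elements of $V$ with shifts of $g$. This space is shift invariant and has dimension at most $nN$. By (10), $|h(0)|\ge\frac12$ and $\sum_{|j|<\tau}|h(j)|\le9$. Inequality (11) with $L=\tau$ gives $\tau\le18nN$. ∎
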